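# A sharp threshold for the optimality of Heaviside and ReLU networks

Claude

*Autonomous unpublished manuscript*

We compare networks with $N$ fixed hidden nodes $(\omega\cdot x-t)_+^{r-1}$ with the best of all $N$-dimensional spaces, for $L_2$ approximation of the Sobolev class of order $s$ on the unit ball of $\mathbf R^d$, $d\ge2$. The two errors are known to have the same order when $s\le r+(d-1)/2$. We prove that their ratio tends to one if and only if $d=2$ and $s\le r$. In every other case it stays bounded away from one, however the nodes are placed. We also give explicit asymptotic upper bounds for the ratio for all $s\le r+(d-1)/2$.

**Keywords:** neural networks, ridge functions, Kolmogorov widths, sharp constants.

**Subject classification:** 41A44, 41A46, 41A63.

## 1. Introduction

A network with $N$ fixed hidden nodes produces a linear space of dimension at most $N$, so its error on a class of functions is at least the Kolmogorov width of the class. DeVore, Oskolkov and Petrushev [4] proved that, on a disk, such networks come within a constant factor of this barrier, even with the Heaviside activation. We decide when the factor can be removed, for the Heaviside function, the ReLU and all higher truncated powers.

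Petrushev [15] extended the theorem of [4] to $d$ variables. Quasi-uniform nodes are treated in [9], and [10] contains lower bounds in terms of the separation of the nodes. For other activations, see [2, 5, 8]. These results concern the order of the error and leave the constant unspecified. In one variable, splines are known to attain widths exactly [12]. We know of no earlier multivariate counterpart for ridge splines, positive or negative.

Let $\Omega\subset\mathbf R^d$, $d\ge2$, be bounded, open and convex. For an integer $r\ge1$ put
$$\sigma_r(t):=t_+^{r-1}/(r-1)!,\qquad b:=r+(d-1)/2,$$
with $\sigma_1=\chi_{[0,\infty)}$. A *node* is a function $\sigma_r(\omega\cdot x-t)$ with $|\omega|=1$. Exact constants depend on the norm, and we use
$$\|F\|_s^2:=(2\pi)^{-d}\int(1+|\xi|^2)^s|\hat F(\xi)|^2d\xi,\qquad \hat F(\xi):=\int F(x)e^{-ix\cdot\xi}dx.$$
For $s>0$ let $B^s:=\{F|_\Omega:\|F\|_s\le1\}$ and
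$$E_s(Y):=\sup_{f\in B^s}\inf_{h\in Y}\|f-h\|_{L_2(\Omega)}.$$
The width $d_N$ is the infimum of $E_s(Y)$ over all spaces of dimension at most $N$. Let $e_N$ be the infimum over spaces spanned by at most $N$ nodes. The theorems of [4, 15] give $d_N\le e_N\le Cd_N$ for $s\le b$.

Our main result (theorems 3 and 8) is that, on the unit ball,
$$\lim_{N\to\infty}\frac{e_N}{d_N}=1\quad\text{if } d=2\text{ and }s\le r,\qquad\quad\liminf_{N\to\infty}\frac{e_N}{d_N}>1\quad\text{otherwise}.\tag{1}$$
The first statement holds on every bounded convex planar domain, with explicit nodes. For example, there are $N$ half-planes $H_j$ such that, for all $F$,
$$\min_{c_j}\Big\|F-\sum_{j=1}^Nc_j\chi_{H_j}\Big\|_{L_2(\Omega)}\le(1+o(1))\sqrt{\frac{|\Omega|}{4\pi N}}\;\|F\|_1 ,$$
and no $N$-dimensional space has a smaller constant. The second statement places no restriction on the nodes or the coefficients. In particular, the extra half order of smoothness discovered in [4] always costs a constant factor.

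We do not find the value of this factor when it exceeds one. We show that, for $s\le b$, it is asymptotically less than $2.08$ in the plane (theorem 3) and at most $(27b)^{s/b}$ in general (theorem 4). Section 8 shows that the planar networks are strictly more efficient than those of [4], than polynomials, and than tensor product splines.

The nodes never depend on the target function. For the nonlinear problem, in which they may, see [11].

## 2. Smoothness spaces and widths

Functions in $L_2(\Omega)$ are extended by zero, and $\|\cdot\|$ is their $L_2$ norm. Allowing complex scalars does not change the errors. Let $\mathcal P_m$ be the polynomials of degree $<m$. On $\Omega$, the space $\mathcal P_r$ is spanned by finitely many nodes whose hyperplanes miss $\Omega$.

By duality,
$$E_s(Y)=\sup\{\|g\|_{-s}:\ g\in L_2(\Omega),\ g\perp Y,\ \|g\|=1\}.\tag{2}$$
By Hölder's inequality, $\log\|g\|_a$ is a convex function of $a$.

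Define the positive compact operator $T$ on $L_2(\Omega)$ by $\langle Tg,g\rangle=\|g\|_{-s}^2$. Then $B^s$ is the image of the unit ball under $T^{1/2}$, and $d_0^2\ge d_1^2\ge\cdots$ are the eigenvalues of $T$. With $v_d$ the volume of the unit ball, the Weyl formula for such operators (Widom [17]) states that
$$d_N\sim\lambda_N^{-s},\qquad\lambda_N:=2\pi\big(N/(v_d|\Omega|)\big)^{1/d}.\tag{3}$$

Let $\Omega\subset\{|x|<R\}$ and $g\perp\mathcal P_r$. The function
$$u(\omega,t):=u_g(\omega,t):=\int g(x)\sigma_r(\omega\cdot x-t)\,dx$$
is continuous and vanishes for $|t|\ge R$. Its Fourier transform in $t$ is $\tilde u(\omega,\tau)=(-i\tau)^{-r}\hat g(\tau\omega)$. In polar coordinates this gives
$$\frac12\int_{S^{d-1}}\int_{\mathbf R}|\tau|^{2a}|\tilde u|^2\,d\tau\,d\omega=\int|\xi|^{2a-2b}|\hat g(\xi)|^2d\xi,\qquad0\le a\le b.\tag{4}$$
Orthogonality of $g$ to a node means that $u$ vanishes at one point.

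## 3. An inequality on lattice cosets

Let $\Gamma:=\{(p,q)\in\mathbf R^2:pq>0\}$, $\tau:=p+q$ and $\Theta:=1+\pi^2/3$. The bow-tie $\Gamma\cap\{|\tau|<1\}$ tiles the plane. This fact underlies interlaced sampling in tomography [13, 16], from which we borrow the shape of our lattices. Our functions are not band-limited, so we must account for every point of a coset.

**Lemma 1**
Let $\mathcal C$ be a coset of $\mathbf Z^2$ on which none of $p,q,p+q$ is an integer. Exactly one point of $\mathcal C\cap\Gamma$ has $|\tau|<1$. If $V$ is absolutely summable on $\mathcal C\cap\Gamma$ with sum zero, then
$$\sum|\tau||V|^2\le\sum|\tau|^{2r+1}|V|^2,\qquad\sum|V|^2\le\Theta\sum|\tau|^{2r+1}|V|^2.\tag{5}$$

*Proof*
Replacing $\mathcal C$ by $-\mathcal C$ if necessary, we may assume that it contains a point $\zeta_0$ with $p,q>0$ and $x:=p+q<1$. At the other points of $\mathcal C\cap\Gamma$, $|\tau|$ takes the value $j+x$ exactly $j+1$ times and the value $j+1-x$ exactly $j$ times, $j=1,2,\dots$. Write $\sum'$ for a sum over these other points.

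Put $a_r(y):=y|y^{2r}-1|$. For $y>1$ we have $2/a_1(y)=1/(y-1)-2/y+1/(y+1)$. Telescoping gives
$$\sum_{j\ge1}\frac{j}{a_1(j+x)}=\frac1{2x},\qquad\sum_{j\ge1}\frac1{a_1(j+x)}=\frac1{2x}-\frac1{2(1+x)}.$$
Using the first formula also at $1-x$, we obtain the identity
$${\sum}'\frac1{a_1(|\tau|)}=\frac1x-\frac1{2(1+x)}+\frac1{2(1-x)}=\frac1{a_1(x)}.$$
Since $a_r\ge ra_1$ on $(1,\infty)$ and $a_r\le ra_1$ on $(0,1)$, it follows that $\sum'1/a_r(|\tau|)\le1/a_r(x)$. The Cauchy–Schwarz inequality, applied to $V(\zeta_0)=-\sum'V$, now yields
$$a_r(x)|V(\zeta_0)|^2\le{\sum}'a_r(|\tau|)|V|^2.$$
This is the first inequality in (5).

The sum $\sum'|\tau|^{-3}$ is convex in $x$, with the values $\pi^2/3$ at $x=0$ and $\pi^2/3-1$ at $x=1$. Hence $|V(\zeta_0)|^2\le(\pi^2/3)\sum'|\tau|^3|V|^2$, which implies the second inequality. □

## 4. Approximation by ridge functions in the plane

In this section $d=2$, so $b=r+1/2$ and $\lambda_N^2=4\pi N/|\Omega|$. Let $\omega_\theta:=(\cos\theta,\sin\theta)$ and $\omega_\theta^\perp:=(-\sin\theta,\cos\theta)$, and write $u(\theta,t)$ for $u(\omega_\theta,t)$.

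Fix $0<\varepsilon<1/2$ and a real $\eta\in C_c^\infty(-\varepsilon,1+\varepsilon)$ with $\sum_j\eta(\cdot-j)^2=1$. For $h=\pi/n$ consider the cutoffs
$$\phi(\theta,t)=\eta(\theta/h-i)\,\eta(t/h-j),\qquad0\le i<n,\quad|j|\le R/h+2.$$
Each is supported in a closed square $S_\phi$ of side $(1+2\varepsilon)h$. Let $I_\phi=[y_0,y_1]$ be the convex hull of
$$\{x\cdot\omega_\theta^\perp:\ x\in\bar\Omega,\ (\theta,x\cdot\omega_\theta)\in S_\phi\},$$
lengthened by $h$ at both ends. If this set is empty, let $I_\phi=[-h,h]$.

When the squares shrink to a point $(\theta,t)$, compactness and convexity show that $\limsup|I_\phi|$ is at most the length of the chord $\bar\Omega\cap\{x\cdot\omega_\theta=t\}$. The integral of this length over $(0,\pi)\times\mathbf R$ is $\pi|\Omega|$. By the reverse Fatou lemma we can therefore fix $h$ so that
$$\sum_\phi|S_\phi||I_\phi|\le(1+3\varepsilon)^2\pi|\Omega|.\tag{6}$$

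Put $\lambda:=\lambda_N/(1+4\varepsilon)$. The lattice
$$\Lambda_\phi:=\{(\theta,t):\ t-y_0\theta\in(2\pi/\lambda)\mathbf Z,\ \ t-y_1\theta\in(2\pi/\lambda)\mathbf Z\}$$
has density $|I_\phi|(\lambda/2\pi)^2$. Let $Y$ be spanned by $\mathcal P_r$ and the nodes with parameters in $\bigcup_\phi(\Lambda_\phi\cap S_\phi)$. By (6), $Y$ is spanned by at most $N$ nodes when $N$ is large.

We write $[v]_a^2:=\iint|\tau|^{2a}|\tilde v(\theta,\tau)|^2d\tau\,d\theta$. In the rest of this section, constants may depend on the cutoffs but not on $N$ or $g$.

**Lemma 2**
Let $g\perp Y$, $\|g\|=1$, and $v:=\phi u_g$. Then $[v]_b\le C$ and, uniformly in $g$,
$$\lambda^{2b}[v]_0^2\le\Theta[v]_b^2+o(1),\qquad\lambda^{2r}[v]_{1/2}^2\le[v]_b^2+o(1).\tag{7}$$

*Proof*
The bound $[v]_0+[v]_b\le C$ follows from $|u|\le C$ and (4), because multiplication by a smooth cutoff is bounded on univariate Sobolev spaces. Put
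$$V(p,q):=\iint v(\theta,t)\,e^{-ip(t-y_0\theta)-iq(t-y_1\theta)}\,d\theta\,dt.$$
By Plancherel's theorem, $[v]_a^2=c\iint|\tau|^{2a}|V|^2dp\,dq$ with $c$ independent of $a$.

We first show that, for every $M$,
$$|V(p,q)|\le C_M(1+|p|+|q|)^{-M},\qquad(p,q)\notin\Gamma.\tag{8}$$
It suffices to prove this with $\sigma_r(x\cdot\omega_\theta-t)$ in place of $u$, uniformly in $x\in\Omega$. Split $\sigma_r$ into a smooth function and a bounded function supported in $[-\delta,\delta]$. The smooth part satisfies (8) for all $(p,q)$.

In the other part substitute $t=x\cdot\omega_\theta-z$, $|z|\le\delta$. The $\theta$-derivative of the phase becomes
$$p(y-y_0)+q(y-y_1),\qquad y:=x\cdot\omega_\theta^\perp.$$
If $\delta$ is small, compactness gives $y_0+h/2\le y\le y_1-h/2$ on the support of the integrand. For $pq\le0$ the derivative thus has modulus at least $h(|p|+|q|)/2$. The higher derivatives are $O(|p|+|q|)$, so repeated integration by parts in $\theta$ proves (8).

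On $\Gamma$ we have $|\tau|=|p|+|q|$. Since $b>1$, it follows that $V\in L_1$. The Fourier coefficients of the $\lambda\mathbf Z^2$-periodization of $V$ are multiples of the values of $v$ on $\Lambda_\phi$, and these vanish. Hence $V$ has sum zero on almost every coset of $\lambda\mathbf Z^2$.

Let $U:=\{|p|+|q|\le\sqrt\lambda\}$. On each coset, replace the values of $V$ outside $\Gamma\cup U$ by zero, and add their sum to the value at the point of $\Gamma$ with $|\tau|<\lambda$. The resulting function $W$ is supported in $\Gamma\cup U$ and has zero coset sums. By (8), the $L_2$ norm of $(1+|\tau|)^b(V-W)$ is $O(\lambda^{-M})$ for every $M$. We may therefore prove (7) for $W$.

On cosets which miss $U$, lemma 1 applies after dilation. Suppose that a coset meets $U$ at $\zeta_0$. Its other points in $\Gamma$ come in groups of $2j$ with $\big||\tau|-j\lambda\big|\le\sqrt\lambda$, $j\ge1$. As $\sum2j\cdot j^{-3}=\pi^2/3$, the Cauchy–Schwarz inequality gives
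$$\lambda^{2b}|W(\zeta_0)|^2\le(\pi^2/3+o(1))\sum_{\zeta\ne\zeta_0}|\tau|^{2b}|W(\zeta)|^2.$$
The other points satisfy $|\tau|\ge\lambda-\sqrt\lambda$. Integrating over all cosets, we get the first inequality in (7), and also
$$\lambda^{2r}\iint|\tau||W|^2\le(1+o(1))\iint|\tau|^{2b}|W|^2+\lambda^{2r+1/2}\iint_U|W|^2.$$
By the first inequality, the last term is $O(\lambda^{-1/2})$. □

**Theorem 3**
Let $\Omega\subset\mathbf R^2$ be bounded, open and convex. There are spaces $Y_N$, spanned by at most $N$ nodes and independent of $s$, such that
$$E_s(Y_N)\sim d_N\sim\Big(\frac{|\Omega|}{4\pi N}\Big)^{s/2},\qquad0<s\le r,$$
and
$$\limsup_{N\to\infty}E_s(Y_N)/d_N\le\Theta^{s-r}<2.08,\qquad r<s\le r+1/2.$$

*Proof*
Let $Y$ and $g$ be as in lemma 2. In $[u]_a$ we integrate over $0<\theta<\pi$ only; the inner integral has period $\pi$. By (4),
$$[u]_b=2\pi,\qquad[u]_{1/2}\ge2\pi\|g\|_{-r},\qquad[u]_0\ge2\pi\|g\|_{-b}.$$
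Clearly $\sum_\phi[\phi u]_0^2=[u]_0^2$. For $a=1/2$ and $a=b$ we have the standard localization estimate
$$\Big|\sum_\phi[\phi u]_a^2-[u]_a^2\Big|\le C\big([u]_0^2+[u]_{a-1/2}^2\big).\tag{9}$$
To see this, fix $\theta$, let $\eta_j:=\eta(\cdot/h-j)$, and let $A$ be the multiplier $|\tau|^{2a}$. Then
$$\sum_j\langle A\eta_ju,\eta_ju\rangle-\langle Au,u\rangle=\sum_j\langle(A\eta_j-\eta_jA)u,\eta_ju\rangle.$$
On the Fourier side the commutator has kernel $(2\pi)^{-1}(|\tau|^{2a}-|\tau'|^{2a})\hat\eta_j(\tau-\tau')$. Its modulus is at most
$$C(1+|\tau|)^{a-1/2}(1+|\tau'|)^{a-1/2}(1+|\tau-\tau'|)^{-2}.$$
Young's inequality and integration in $\theta$ give (9).

By (7), $[u]_0\le C\lambda^{-b}$, and then $[u]_r\le C\lambda^{-1/2}$ by Hölder's inequality. So the right side of (9) is $O(\lambda^{-2r-1})$ for $a=1/2$ and $O(\lambda^{-1})$ for $a=b$. Summing (7) over $\phi$, we find
$$\lambda^{2r}\|g\|_{-r}^2\le1+o(1),\qquad\lambda^{2b}\|g\|_{-b}^2\le\Theta+o(1).$$
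Now let $\varepsilon$ tend to zero sufficiently slowly with $N$. The theorem follows from (2), (3) and the convexity of $\log\|g\|_{-s}$ on $[0,r]$ and $[r,b]$. □

## 5. An explicit constant in $d$ variables

We use a theorem of Chkifa, Dolbeault, Krieg and Ullrich [3, corollaries 10 and 12], which builds on [1]. Let $H$ be a reproducing kernel Hilbert space with finite trace, injectively embedded in $L_2(\mu)$. Let $\gamma_0\ge\gamma_1\ge\cdots$ be the singular values of the embedding. For $n>m$ there are $n$ points such that every $u\in H$ vanishing at them satisfies
$$\|u\|_{L_2(\mu)}\le\frac2{1-\sqrt{m/n}}\Big(\gamma_m+\Big(\frac1n\sum_{j>m}\gamma_j^2\Big)^{1/2}\Big)\|u\|_H.\tag{10}$$

**Theorem 4**
For $d\ge2$ and $0<s\le b$, we have $\limsup e_N/d_N\le(27b)^{s/b}$.

*Proof*
Let $H:=\{u_g:g\perp\mathcal P_r\}$ with $\|u_g\|_H:=\|g\|$. Its kernel is bounded and has compact support. By (4), a multiple $\mu$ of $d\omega\,dt$ gives
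$$\|u_g\|_{L_2(\mu)}^2=(2\pi)^{-d}\int|\xi|^{-2b}|\hat g|^2\ge\|g\|_{-b}^2.$$
On any fixed ball, Taylor's formula gives $|\hat g(\xi)|\le C|\xi|^r\|g\|_{-b-1}$. Hence, for each $\varepsilon>0$,
$$\|u_g\|_{L_2(\mu)}^2\le(1+\varepsilon)\|g\|_{-b}^2+C_\varepsilon\|g\|_{-b-1}^2.$$
The minimax principle and (3) now imply $\gamma_j\le(1+o(1))\lambda_j^{-b}$.

Take $n=N-\dim\mathcal P_r$ and $m\sim e^{-d/b}N$. Then $\lambda_m^{-b}\sim e\lambda_N^{-b}$ and $1-e^{-d/(2b)}\ge d/(4b)$. Since $2b-d\ge1$, also $\sum_{j>m}\gamma_j^2\le(d+o(1))m\lambda_m^{-2b}$. The points in (10), together with $\mathcal P_r$, therefore give a space $Y$ with
$$\limsup\lambda_N^bE_b(Y)\le8eb(1+\sqrt d)/d<27b.$$
Logarithmic convexity completes the proof. □

## 6. Properties of asymptotically optimal networks

In this section and the next, $\Omega$ is the unit ball and $r,s$ are fixed. We assume that, for $N$ in an infinite sequence, there are spaces $Y$ spanned by $\mathcal P_r$ and at most $N$ nodes with
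$$E_s(Y)\sim d_N.\tag{11}$$
Limits in $N$ are taken along this sequence.

Define $\lambda$ by $E_s(Y)=\lambda^{-s}$, and put $D:=\lambda^{-1}T^{-1/(2s)}$. By (3), $D$ has $(\rho^d+o(1))N$ eigenvalues below any fixed $\rho>0$. Let $P:=\chi_{(0,1)}(D)$ and $w(\rho):=|1-\rho^{-2s}|^{-1}$.

**Lemma 5**
For $0<\delta<1$ there is a subspace $Y_\delta\subset Y$, of codimension at most $(d\delta+o(1))N$, on which
$$\langle(w\chi_{(1,\infty)})(D)f,f\rangle\le\langle(w\chi_{(0,1-\delta]})(D)f,f\rangle,\qquad\|f\|\le C_\delta\|Pf\|.\tag{12}$$

*Proof*
Let $A:=|D^{-2s}-1|^{1/2}$. By (2), $\langle(D^{-2s}-1)g,g\rangle\le0$ for $g\perp Y$, that is, $\|APg\|\le\|A(1-P)g\|$. So there is a contraction $G$ from the range of $1-P$ to the range of $P$ with $APg=GA(1-P)g$ for all $g\perp Y$.

For $h$ in the range of $P$, the function $f:=A(h-G^*h)$ is then orthogonal to $Y^\perp$, and so lies in $Y$. These functions form a space of dimension $(1-o(1))N$. They have no component in the eigenspace $D=1$, and
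$$\langle(w\chi_{(1,\infty)})(D)f,f\rangle\le\|G^*h\|^2\le\|h\|^2=\langle(w\chi_{(0,1)})(D)f,f\rangle.$$
Let $Y_\delta$ consist of those $f$ for which also $\chi_{(1-\delta,1)}(D)f=0$. The second inequality in (12) follows from the first, since $w\ge1$ on $(1,\infty)$. □

The next lemma shows that a fixed proportion of the nodes cannot cluster. Write $x=(x',x_d)$ and $\xi=(k,\tau)$, with $x',k\in\mathbf R^{d-1}$.

**Lemma 6**
For large $N$, after a rotation, there is a set $X$ of at least $cN$ points $(y,t)$, $|y|\le1/4$, $|t|\le1/3$, such that $\sigma_r(x_d-y\cdot x'-t)\in Y$ for each of them, and every ball of radius $1/\lambda$ contains at most $C$ of them.

*Proof*
Restrict $Y$ to the ball $|x|<1/4$ and apply (3) there. By (11), at least $cN$ distinct hyperplanes of nodes meet this ball. After a rotation, a fixed proportion of them have the form $x_d=y\cdot x'+t$ with $|y|\le1/4$ and $|t|\le1/3$. Call this set of parameters $X_0$. The orientation of a node is immaterial, as $\mathcal P_r\subset Y$.

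*Norms of networks.* For a measure $\mu$ on $X_0$ which annihilates $\mathcal P_r$, put
$$f_\mu(x):=\int\sigma_r(x_d-y\cdot x'-t)\,d\mu(y,t),\qquad\|\mu\|_*^2:=\int|\xi|^{-2b}|\hat\mu(\xi)|^2d\xi.$$
The function $f_\mu$ vanishes above and below all its hyperplanes. Its Fourier transform in $x_d$ is $(i\tau)^{-r}\hat\mu(\tau x',\tau)$. Thus, for $a>0$,
$$\int_{|x'|<a}|f_\mu|^2dx=\frac1{2\pi}\int_{|k|<a|\tau|}|\tau|^{-2b}|\hat\mu(\xi)|^2d\xi.\tag{13}$$
Taking $a=1$ gives $\|f_\mu\|_{L_2(\Omega)}\le C\|\mu\|_*$.

If $\mu$ has at most $n$ atoms, then conversely $\|\mu\|_*\le C_n\|f_\mu\|_{L_2(\Omega)}$. Here we use the Turán–Nazarov inequality [14]: a sum $p$ of $n$ exponentials with real frequencies satisfies
$$\sup_I|p|\le(C|I|/|E|)^{n-1}\sup_E|p|$$
for every interval $I$ and every $E\subset I$ of positive measure. Applied in each variable, it bounds the integral of $|\hat\mu|^2$ over a dyadic annulus by $C_n$ times the integral over the part where $|k|<|\tau|/2$. Now take $a=1/2$ in (13). The part of the support of $f_\mu$ with $|x'|<1/2$ lies in $\Omega$, and the converse follows.

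*Groups of nodes.* Fix an integer $M>b$ and let $n:=\dim\mathcal P_M+1$. Remove from $X_0$ successively $n$-point sets $X_1,X_2,\dots$, each of the least possible diameter. Their diameters satisfy $\eta_1\le\eta_2\le\cdots$, and by construction:

(∗) For each $h>0$, the union of the $X_j$ with $\eta_j\ge h$ has at most $C$ points in any ball of radius $h$.

Let $m:=\lfloor|X_0|/(2n)\rfloor$. If $\liminf\lambda\eta_m>0$, then $X:=\bigcup_{j\ge m}X_j$ has the required properties. Suppose instead that $\lambda\eta_m\to0$ along a subsequence.

Choose $\mu_j$ on $X_j$ annihilating $\mathcal P_M$, normalized so that $f_j:=f_{\mu_j}|_\Omega$ has norm one. Then $\|\mu_j\|_*\le C$. We claim that
$$\Big\|\sum a_j\mu_j\Big\|_*^2\le C\sum|a_j|^2.\tag{14}$$
Take a smooth radial $\varphi\ne0$ supported in the unit ball, and let $\varphi_h:=h^{-d}\varphi(\cdot/h)$. Then
$$\|\mu\|_*^2=c\int_0^\infty h^{2b}\|\mu*\varphi_h\|^2\,\frac{dh}h.$$
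For each $h$, the functions $\mu_j*\varphi_h$ with $\eta_j\ge h$ have boundedly overlapping supports, by (∗). These terms contribute at most $C\sum|a_j|^2\|\mu_j\|_*^2$.

If $\eta_j<h$, subtract from $\varphi_h(z-\cdot)$ its Taylor polynomial of degree $M-1$ at a point of $X_j$, and multiply by a cutoff at scale $\eta_j$ equal to one on $X_j$. The homogeneous Sobolev norm of order $b$ of the result is at most $C\eta_j^{M+d/2-b}h^{-M-d}$. The same bound therefore holds for $|\mu_j*\varphi_h(z)|$.

Among these indices consider those with $2^l\le\eta_j<2^{l+1}$. The supports of $\mu_j*\varphi_h$ have volume $O(h^d)$ and, by (∗), overlap at most $C(h/2^l)^d$ times. For sums over such indices we get
$$h^b\Big\|\sum a_j\mu_j*\varphi_h\Big\|\le C(2^l/h)^{M-b}\Big(\sum|a_j|^2\Big)^{1/2}.$$
Summing over $l$ with $2^l<h$ and using Young's inequality proves (14).

*The contradiction.* By (14), the Gram matrix of $f_1,\dots,f_m$ has norm at most $C$. Its trace is $m$, so at least $cN$ of its eigenvalues exceed $1/2$. The corresponding combinations span a space $Y'\subset Y$ with $\dim Y'\ge cN$, and the Hilbert–Schmidt norm of $P$ on $Y'$ satisfies
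$$\|P|_{Y'}\|_{HS}^2\le2\sum_{j\le m}\|Pf_j\|^2.\tag{15}$$

A unit vector in the range of $P$ belongs to $\lambda^sB^s$. By the Sobolev extension theorem it has an extension $\Psi$ with $\|\Psi\|\le C$ and $\|\Psi\|_s\le C\lambda^s$. Splitting $\Psi$ at frequency $a\lambda$, we see that its $L_2$ norm on a slab of width $C\eta_m$ is at most $C(a\lambda\eta_m)^{1/2}+Ca^{-s}$. Each $f_j$, $j\le m$, is supported in such a slab. As $a$ is arbitrary, $\max_{j\le m}\|Pf_j\|\to0$, and (15) is $o(N)$.

However, for a small fixed $\delta$ the space $Y'\cap Y_\delta$ has dimension at least $cN/2$, and $P$ is bounded below on it by (12). This is a contradiction. □

## 7. The lower bound

We shall test (12) with coefficients that oscillate at a frequency near
$$\Sigma:=\{(k,\tau):|k|=|\tau|=1\}.$$
Small translations of a spectrum are also used by Kozma, Nitzan and Olevskii [7] to rule out Riesz bases. The limit measure $\gamma$ below is a form of the diffraction measure of a point set [6].

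We first pass to local coordinates. Fix a large $L$ and cut the parameter space into cubes of side $cL/\lambda$. Their nonempty intersections $Q$ with $X$ will be called *patches*. There are at most $CN/L^d$ of them.

Choose $(y_Q,t_Q)\in Q$ and put $\ell_Q:=(1+|y_Q|^2)^{1/2}$. The section of $\Omega$ by the corresponding hyperplane projects onto an ellipsoid $\{a_Q+A_Qu:|u|<1\}\subset\mathbf R^{d-1}$, with $A_Q^{\pm1}$ uniformly bounded. Introduce coordinates $(u,v)$ by
$$x'=a_Q+A_Qu,\qquad v=\lambda(x_d-y_Q\cdot x'-t_Q)/\ell_Q.$$
Let $J_Q$ be the normalized change of variables from $F(u,v)$ to a function of $x$; it is unitary on $L_2(\mathbf R^d)$. In the new coordinates, $\Omega$ lies in a fixed cylinder $|u|\le C$ and tends to the cylinder $|u|<1$.

The nodes of $Q$ become multiples of $\sigma_r(v-z\cdot(u,1))$, where $z$ runs through an affine image $Z_Q$ of $Q$. The affine map multiplies distances by a factor comparable to $\lambda$. So $Z_Q$ has at most $C$ points in each unit ball and, for a suitable $c$, lies in $\{|z|\le L\}$.

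For $\mathbf c\in\mathbf C^{Z_Q}$ write
$$\mathbf e_\xi:=(e^{i\xi\cdot z})_{z\in Z_Q},\qquad\hat{\mathbf c}(\xi):=\langle\mathbf c,\mathbf e_\xi\rangle,\qquad f_{\mathbf c}:=\chi_\Omega J_Q\sum_z\mathbf c_z\sigma_r(v-z\cdot(u,1))\in Y.$$
Products of vectors are taken entrywise. For any linear map $S$ into a Hilbert space we have the large sieve inequalities
$$\int_{|\xi|\le5}|\hat{\mathbf c}|^2d\xi\le C|\mathbf c|^2,\qquad\int_{|\xi|\le5}\|S\mathbf e_\xi\|^2d\xi\le C\|S\|_{HS}^2,\tag{16}$$
with $C$ independent of $L$. The first follows by majorizing the indicator of the ball by a multiple of a Gaussian and applying Schur's test. The second is the first applied to the rows of $S$.

**Lemma 7**
Let $m$ be continuous with compact support in $[0,\infty)$, and let $m(|\tau|)$ denote the Fourier multiplier in $v$. As $N\to\infty$,
$$\big\|m(D)\chi_\Omega J_QF-J_Q\,m(|\tau|)\chi_{\{|u|<1\}}F\big\|\to0,$$
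uniformly in $Q$ and for $F$ in compact subsets of $L_2(\mathbf R^d)$.

*Proof*
For the constant function $1$ in place of $m$, this is the convergence of $\Omega$ to the cylinder. By density we may thus assume that the Fourier transform of $F$ in $v$ belongs to $C_c^\infty(\{|u|<1,\ \tau\ne0\})$. Then $\|(1-\chi_\Omega)J_QF\|=O(\lambda^{-M})$ for all $M$.

In the new coordinates, the symbol of $\lambda^{2s}(1-\Delta)^{-s}$ is at most $C|\tau|^{-2s}$ and converges to $|\tau|^{-2s}$, locally uniformly on $\tau\neq 0$ and uniformly in $Q$. Hence
$$\|D^{-2s}\chi_\Omega J_QF-J_Q|\tau|^{-2s}F\|\to0.$$
Our class of functions $F$ is invariant under $(1+|\tau|^{-2s})^{-1}$. The assertion therefore holds for the function $(1+\rho^{-2s})^{-1}$, first on this class and then for all $F$. It extends to polynomials in that function, and to $m$ by the Weierstrass theorem. □

**Theorem 8**
Let $\Omega$ be the unit ball of $\mathbf R^d$. If $d\ge3$ and $s>0$, or if $d=2$ and $s>r$, then $\liminf e_N/d_N>1$.

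*Proof*
Otherwise (11) holds along a sequence. We use two small parameters $\vartheta$ and $\varepsilon<\vartheta/20$. Constants without subscripts are independent of $N,L,\varepsilon,\vartheta$. A quantity is called *negligible* if its ratio to $N$ tends to zero when first $N\to\infty$ and then $L\to\infty$.

*Step 1: an inequality on each patch.* Put $\delta:=\varepsilon^{2d}$. Choose continuous functions $\alpha,\beta\ge0$ such that:

- $\alpha$ is supported in $[1,2]$, $\alpha\le\min(w,C\varepsilon^{-2})$, and $\alpha=w$ on $[1+\varepsilon^2,1+\varepsilon]$;
- $\beta$ is supported in $[0,1]$, $\beta\le\min(w,C/\delta)$, and $\beta=w$ on $(0,1-\delta]$.

By (12) there is a contraction $G$ such that $\alpha^{1/2}(D)-G\beta^{1/2}(D)$ vanishes on $Y_\delta$. Let $\Pi$ be the orthogonal projection onto the image of $Y$ under this difference. For large $N$ its rank is at most $C\delta N$. Since $(1-\Pi)\alpha^{1/2}(D)f=(1-\Pi)G\beta^{1/2}(D)f$ for every $f\in Y$,
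$$\langle(\alpha-\beta)(D)f,f\rangle\le\|\Pi\alpha^{1/2}(D)f\|^2,\qquad f\in Y.\tag{17}$$

Let $\psi$ be smooth, supported in $1/4<|\tau|<3$, and equal to one on $1/2\le|\tau|\le2$. Define $f^\sharp_{\mathbf c}$ like $f_{\mathbf c}$, but apply the multiplier $\psi(\tau/\lambda)$ in $x_d$ before restricting to $\Omega$. In the variable $v$ this multiplier is $\psi(\tau/\ell_Q)$, which equals one where $\alpha(|\tau|)\neq0$.

Extend $\mathbf c\mapsto f^\sharp_{\mathbf c}$ linearly to $\bigoplus_Q\mathbf C^{Z_Q}$. In the original coordinates the coefficients of the nodes have moduli comparable to $\lambda^{r-1/2}|\mathbf c_z|$. The computation (13) with the extra factor $|\psi(\tau/\lambda)|^2$, and the large sieve for $\lambda X$, give $\|f_{\mathbf c}^\sharp\|\le C|\mathbf c|$. So the map $S\mathbf c:=\Pi\alpha^{1/2}(D)f_{\mathbf c}^\sharp$ satisfies
$$\|S\|^2\le C\varepsilon^{-2},\qquad\|S\|_{HS}^2\le C\varepsilon^{2d-2}N.\tag{18}$$

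Now let $\mathbf c$ be supported in one patch. For fixed $L$ and $|\mathbf c|\le1$, the functions of $(u,v)$ which define $f^\sharp_{\mathbf c}$ form a precompact subset of $L_2(|u|\le C)$. The same holds for $f_{\mathbf c}$ if $\mathbf c\perp\mathcal P_r$. Lemma 7, (13) and (17) therefore give
$$\frac1{2\pi}\int K|\hat{\mathbf c}|^2d\xi\le\|S\mathbf c\|^2+o(1)|\mathbf c|^2,\qquad\mathbf c\perp\mathcal P_r,\tag{19}$$
where
$$K(k,\tau):=\chi_{\{|k|<|\tau|\}}\,|\tau|^{-2b}(\alpha-\beta)(|\tau|).$$
In the same way, dropping $\Pi$, we obtain without the moment condition
$$\|S\mathbf c\|^2\le C\int_{|\xi|\le3}\alpha(|\tau|)|\hat{\mathbf c}|^2d\xi+o(1)|\mathbf c|^2.\tag{20}$$

*Step 2: averaging.* Let $\nu$ be the product of the uniform probability measure on $|k|<\varepsilon^2$ and the measure $d\tau/\log(1/\varepsilon)$ on $\varepsilon^2<|\tau|<\varepsilon$. Its density is at most $C\varepsilon^{2-2d}/\log(1/\varepsilon)$. For any points $\xi_Q\in\Sigma$, (16) and (18) give
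$$\sum_Q\int\|S\mathbf e_{\xi_Q+\zeta}\|^2d\nu(\zeta)\le\frac{CN}{\log(1/\varepsilon)},\tag{21}$$
where each vector is taken on its own patch. Since $\int\alpha\le C\log(1/\varepsilon)$, (20) and (16) give, on each patch,
$$\int\|S(\mathbf e_\zeta\mathbf c)\|^2d\nu(\zeta)\le(C+o(1))|\mathbf c|^2.\tag{22}$$

*Step 3: test vectors.* We construct points $\xi_Q\in\Sigma$ and vectors $\mathbf c_Q=\mathbf e_{\xi_Q}-\mathbf c_Q'$, independent of $\varepsilon$, with
$$\sum_Q|\mathbf c_Q'|^2\le C\vartheta N\tag{23}$$
for large $L$. We also construct vectors $\mathbf c_{Q,\zeta}\perp\mathcal P_r$ close to $\mathbf e_\zeta\mathbf c_Q$. Let $P_j$ be the orthogonal projection of $\mathbf C^{Z_Q}$ onto the restrictions of $\mathcal P_j$.

Suppose first that $d\ge3$. Put $q:=\lceil\vartheta L\rceil$, and let $\mathbf t_\zeta$ be the Taylor polynomial of $\mathbf e_\zeta$ of degree $q-1$. On $|z|\le L$,
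$$|\mathbf e_\zeta-\mathbf t_\zeta|\le(|\zeta|L)^q/q!\le2^{-q}(10|\zeta|/\vartheta)^q.\tag{24}$$
For $|\zeta|\le\vartheta/10$, approximate $\mathbf e_{\xi+\zeta}$ by $\mathbf t_\zeta P_{2q}\mathbf e_\xi$. By Pythagoras' theorem this shows that
$$|P_{2q}\mathbf e_\xi|^2\le|P_{3q}\mathbf e_{\xi+\zeta}|^2+C2^{-q}L^d.$$
Let $\xi_Q$ minimize the left side on $\Sigma$. The $\vartheta/10$-neighborhood of $\Sigma$ has volume at least $c\vartheta^2$, and $P_{3q}$ has rank at most $Cq^d$. Averaging over this neighborhood and using (16), we get
$$|P_{2q}\mathbf e_{\xi_Q}|^2\le C\vartheta^{d-2}L^d$$
for large $L$. Thus $\mathbf c_Q':=P_{2q}\mathbf e_{\xi_Q}$ satisfies (23).

Put $\mathbf c_{Q,\zeta}:=\mathbf t_\zeta\mathbf c_Q$. This vector is orthogonal to $\mathcal P_q$, and $q\ge r$ for large $L$. On the support of $\nu$ it differs from $\mathbf e_\zeta\mathbf c_Q$ by $O(2^{-q}L^{d/2})$. By (24), its transform at $\xi$ is $O(L^d2^{-q}(10|\xi|/\vartheta)^q)$. Hence the ball $|\xi|\le\vartheta/10$ contributes negligibly to the left side of (19) after summation over $Q$. In this case we set $K_*:=K\chi_{\{|\xi|>\vartheta/10\}}$.

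Suppose next that $d=2$ and $s>r$. Take $\xi_Q:=(1,1)$, $\mathbf c_Q':=0$, $K_*:=K$, and
$$\mathbf c_{Q,\zeta}:=\mathbf e_{\xi_Q+\zeta}-\mathbf h,\qquad\mathbf h:=P_r\mathbf e_{\xi_Q+\zeta}.$$
By (16), $\int|\mathbf h|^2d\nu\le C_\varepsilon$. We have $|K|\le C_\varepsilon/|\xi|$ and $|\hat{\mathbf h}|^2\le CL^2|\mathbf h|^2$. Splitting at $|\xi|=1/L$ gives $\int|K||\hat{\mathbf h}|^2d\xi\le C_\varepsilon L|\mathbf h|^2$. There are $O(N/L^2)$ patches, so these quantities are negligible after integration against $\nu$ and summation over $Q$.

In both cases $K_*$ vanishes for $|\xi|\ge3$, and there is a fixed $a\in[0,1)$ with
$$|K_*(k,\tau)|\le C\min\big(\big||\tau|-1\big|^{-1},\varepsilon^{-2d}\big)+C_\vartheta|\tau|^{-a}.\tag{25}$$
For $d=2$ this uses $s>r$, since $|K|\le C|\tau|^{2(s-r)-1}$ near the origin. It follows that
$$\Phi_\varepsilon(\xi):=\int K_*(\xi+\zeta)\,d\nu(\zeta)$$
is continuous and satisfies $|\Phi_\varepsilon|\le C_\vartheta$. The same bound holds with $|K_*|$ in place of $K_*$.

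Apply (19) to $\mathbf c_{Q,\zeta}$, integrate against $\nu$, and sum over $Q$. By the estimates above, (18) and the Cauchy–Schwarz inequality, we may replace $K$ by $K_*$ and $\mathbf c_{Q,\zeta}$ by $\mathbf e_\zeta\mathbf c_Q$ at negligible cost. Then (21)–(23) give
$$\sum_Q\int\Phi_\varepsilon|\hat{\mathbf c}_Q|^2d\xi\le\frac{CN}{\log(1/\varepsilon)}+C\vartheta N+\text{negligible terms}.\tag{26}$$

*Step 4: passage to the limit.* By (16), the measures $N^{-1}\sum_Q|\hat{\mathbf c}_Q|^2d\xi$ have bounded mass on $|\xi|\le5$. Let $\gamma$ be a weak limit along subsequences, first as $N\to\infty$ and then as $L\to\infty$. It does not depend on $\varepsilon$, and by (26)
$$\int\Phi_\varepsilon\,d\gamma\le C/\log(1/\varepsilon)+C\vartheta.\tag{27}$$

We compute the pointwise limit of $\Phi_\varepsilon(k,\tau)$ as $\varepsilon\to0$. If $|\tau|\ne1$, it is zero by (25). Let $\tau=1$; the case $\tau=-1$ is symmetric. For $(k',x)$ in the support of $\nu$,
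$$K_*(k+k',1+x)=\Big(\frac1{2sx}+O(1)\Big)\chi_{\{|k+k'|<1+x\}}.$$
There are three possibilities.

- If $|k|>1$, the indicator is eventually zero.
- If $|k|<1$, it is eventually one, and the odd term integrates to zero.
- If $|k|=1$, it is one for $x>0$ and zero for $x<0$, because $|k'|<|x|$.

Therefore $\Phi_\varepsilon\to\chi_\Sigma/(2s)$ everywhere. Dominated convergence in (27) gives
$$\gamma(\Sigma)\le C\vartheta.\tag{28}$$

On the other hand, $|\hat{\mathbf e}_{\xi_Q}(\xi)|\ge|Z_Q|/2$ for $|\xi-\xi_Q|\le1/L$. Since $|X|\ge cN$ and there are at most $CN/L^d$ patches, $\sum_Q|Z_Q|^2\ge cNL^d$. Moreover,
$$|\hat{\mathbf c}_Q|^2\ge\tfrac12|\hat{\mathbf e}_{\xi_Q}|^2-|\hat{\mathbf c}_Q'|^2.$$
By (16) and (23), our measures thus give mass at least $c-C\vartheta$ to the closed $1/L$-neighborhood of $\Sigma$. Hence $\gamma(\Sigma)\ge c-C\vartheta$. For small $\vartheta$ this contradicts (28). □

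Theorems 3 and 8 together prove (1).

## 8. Examples and further remarks

We compare theorem 3 with other methods on the unit disk, where $\lambda_N=2\sqrt N$. Let $s\le r$.

The spaces in the main theorem of [4] use the $n$ directions $k\pi/n$, with $n$ ridge functions in each. By the symmetry argument of [4, theorem 14], $g=\psi(|x|)\sin n\theta$ is orthogonal to all ridge functions in these directions. If $\psi$ is smooth and supported in $(1-\varepsilon,1)$, then $\|g\|_1\le(1+o(1))n\|g\|/(1-\varepsilon)$. By (2) and logarithmic convexity, the error of such a space is at least
$$(1-o(1))n^{-s}\sim2^sd_{n^2}.$$
Theorem 3 reaches this accuracy with asymptotically one quarter as many functions.

For polynomials and splines, take $f=\psi(x)\sin\mu x_1$, with $\psi$ smooth and supported close to the origin. Then $\|f\|_s\sim\mu^s\|f\|$ as $\mu\to\infty$. So $E_s(Y)\ge(1-o(1))\mu^{-s}$ whenever the projection of $f$ onto $Y$ tends to zero.

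For $Y=\mathcal P_n$, let $\mu=(1+\varepsilon)n$ and substitute $x_1=a\sin\theta$, with $a<1$ close to one. A polynomial of unit norm becomes a trigonometric polynomial in $\theta$ of degree $<n$, with coefficients $O(n^2)$ by Nikolskii's inequality. If the support of $\psi$ is small enough, integration by parts in $\theta$ shows that the projection tends to zero. Polynomials therefore lose at least the factor $2^{s/2}$ against $d_N$.

For tensor product splines of fixed degree and maximal smoothness on a square grid of mesh $h$, let $\mu=\pi/h$, and shift the sine so that it is odd about the centers of the B-splines. The inner products of $f$ with the B-splines are $O(h^3)$. By the local stability of the B-spline basis, the projection is $O(h)$. Since $N\sim\pi/h^2$, these splines lose at least the factor $(4/\pi)^{s/2}$.

Finally, let $\sigma$ be any sigmoidal function in the sense of [4]. As $a\to\infty$, $\sigma(a(\omega\cdot x-t))$ converges in $L_2(\Omega)$ to a Heaviside node. For fixed $N$, the best approximations to $B^s$ have bounded coefficients in a basis of nodes. Hence theorems 3 and 4 with $r=1$ hold for every sigmoidal activation. Theorem 8 is asserted only for $\sigma_r$, and its proof gives no numerical value for the gap.
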